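\documentclass[11pt]{article}

\usepackage{latexsym}
\usepackage{framed}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{{\hfill $\Box$}\medskip}
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Im}{\operatorname{Im}}

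\begin{document}

\title{The optimal number of Jacobian evaluations for deterministic solution of multilinear systems with M-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Homotopy and Newton methods solve a multilinear system with a nonsingular M-tensor and a positive right side by evaluating the system and its Jacobian at a sequence of points. We determine how many evaluations a deterministic method needs, in the worst case over all dimensions, if it has no other access to the tensor. For each fixed order $m\geq 3$, a large condition number $\kappa$ and a small componentwise relative error $\eps$, the answer is $\Theta(\log\kappa+\log\log(1/\eps))$. The first term is needed even for symmetric tensors. For diagonally dominant systems with margin $1/\kappa$, the answer is $(1+o(1))\log\kappa/\log\log\kappa+\log_2\log(1/\eps)$ as $\kappa\to\infty$. In both cases Newton's method in suitable variables attains the bound. For order three we also prove that randomized methods need $\Omega(\log\kappa/(\log\log\kappa)^2)$ evaluations.
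\end{abstract}

\section{Introduction}

Write $\bR^{[m,n]}$ for the real tensors of order $m$ and dimension $n$. Throughout, $m\geq3$ and $d=m-1$. We consider the multilinear system
\begin{equation}
\label{sys}
\cA x^{d}=b, \qquad (\cA x^{d})_i=\sum_{i_2,\ldots,i_m=1}^n A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\end{equation}
where $\cA\in\bR^{[m,n]}$ and $b>0$. Inequalities between vectors, and scalar functions of vectors, are understood entrywise. We write $x^{[r]}=(x_i^r)$ and $\one=[1,\ldots,1]^T$, and $\log$ is the natural logarithm.

The tensor $\cA$ is a nonsingular M-tensor \cite{DQW13,ZQZ14} if $\cA=s\cI-\cB$, where $\cI$ is the identity tensor, $\cB$ is nonnegative, and $s$ exceeds the spectral radius of $\cB$. The last condition is equivalent to the existence of $z>0$ with $\cA z^d>0$ \cite{DQW13}. The system (\ref{sys}) then has exactly one positive solution $x^*$ \cite[Theorem 3.2]{DW16}. We divide by $s$ and assume from now on that $\cA=\cI-\cB$.

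Ding and Wei \cite{DW16} computed $x^*$ by splitting methods and, for symmetric $\cA$, by Newton's method. Han \cite{Han17} gave a homotopy method that needs neither symmetry nor a vector $z$ as above. In his experiments it took 5 Euler steps and 7 to 11 Newton steps, whatever the size of the tensor. Newton methods with global and quadratic convergence followed in \cite{HLQZ18,LGX20,LXG21}; see \cite{BHLZ18,Guo22} for nonnegative right sides. Each Euler or Newton step uses the value and the Jacobian of $\cA x^d$ at one point. This raises the question of how few such steps a method could take, if it chose the best homotopy, predictor and step sizes. We know of no earlier lower bound for this question.

To make it precise, call $\cA x^d$ and its Jacobian at a point $x\in\bR^n$ one {\it evaluation}. A {\it method} is given $m$, $n$ and $b$. It requests evaluations at points that may depend in any way on the earlier answers, and then returns a vector $x>0$. It has no other access to $\cA$, and all its other computations are exact and free. Its error is
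$$
\err(x)=\max_i \left|\log \left(x_i^d/(x_i^*)^d\right)\right|.
$$
For a class $\cC$ of systems of order $m$, let $\ev(\cC,\eps)$ be the least $k$ such that some deterministic method reaches error at most $\eps$ with $k$ evaluations on every system in $\cC$.

Let $x_0=b^{[1/d]}$, the starting point of the homotopy in \cite{Han17}. We study two classes of systems with nonsingular M-tensors, each containing systems of all dimensions:
$$
\cM_\kappa:\ \ (x^*)^{[d]}\leq\kappa b, \qquad\qquad \cD_\kappa:\ \ \cB x_0^{d}\leq(1-1/\kappa)\,b.
$$
Every system lies in some $\cM_\kappa$, and we call the least such $\kappa$ its condition number. For a matrix $A$ and $b=\one$, it would be $\|A^{-1}\|_\infty$. When $b=\one$, membership in $\cD_\kappa$ is diagonal dominance with margin $1/\kappa$. We have $\cD_\kappa\subset\cM_\kappa$ by Lemma \ref{basic}(c) below.

In this paper, we answer the question for both classes. For fixed $m$, large $\kappa$ and small $\eps$, we prove
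\begin{equation}
\label{resM}
\ev(\cM_\kappa,\eps)=\Theta\left(\log\kappa+\log\log\frac1\eps\right).
\end{equation}
The term $\log\kappa$ remains necessary if $\cA$ is symmetric and each evaluation supplies all derivatives of order at most $m-2$. (The derivative of order $m-1$ would reveal the whole system.) For the second class we obtain the leading constants as well. As $\kappa\to\infty$, uniformly in $m\geq3$ and $0<\eps\leq1/40$,
\begin{equation}
\label{resD}
\ev(\cD_\kappa,\eps)=(1+o(1))\frac{\log\kappa}{\log\log\kappa}+\log_2\log\frac1\eps .
\end{equation}
For $m=3$ we show that randomized methods need $\Omega(\log\kappa/(\log\log\kappa)^2)$ evaluations on either class.

The lower bounds are our main contribution. The two iterations that match them are known. One is Newton's method in the variables $x^{[d]}$, as in \cite{LGX20,LXG21}. The other is Newton's method in logarithmic variables. It corresponds to condensation in geometric programming \cite{Duf70} and to soft policy iteration, for which rates depending on a discount factor are given in \cite{CCCWC20,Li23}.

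Our deterministic lower bounds use the adversary technique of Nemirovski and Yudin \cite{NY83}, which was applied to second-order convex optimization in \cite{ASS19}. The hard functions in those works are not available here, because the map must be a homogeneous polynomial of prescribed degree with prescribed signs.

Section 2 proves the upper bounds. Sections 3 and 4 prove the lower bounds for $\cM_\kappa$ and $\cD_\kappa$, and Section 5 treats randomized methods. Section 6 gives some numerical values and remarks.

\section{Two Newton Methods}

Put $y=x^{[d]}$, $f(y)=\cB x^d$ and $T(y)=f(y)+b$. Then (\ref{sys}) becomes $y=T(y)$, with solution $y^*=(x^*)^{[d]}\geq b$. Each $f_i$ is a nonnegative combination of monomials $\prod_j y_j^{\alpha_j}$ with $\alpha\geq0$ and $\sum_j\alpha_j=1$. Hence $f'(y)\geq0$ and $f'(y)y=f(y)$. Define the matrix $P(y)$ by
$$
P_{ij}(y)=\frac{y_j\,\partial_jf_i(y)}{T_i(y)}.
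$$
It is nonnegative with row sums less than 1, so $(I-P(y))^{-1}\geq0$. One evaluation at $x$ gives $T(y)$, $f'(y)$ and $P(y)$.

\begin{lemma}
\label{basic}
Let $y,v>0$. Then \\
(a) $f(v)\leq f'(y)v$; \\
(b) $\log T(v)\geq\log T(y)+P(y)(\log v-\log y)$; \\
(c) if $y\leq T(y)$ and $v\geq T(v)$, then $y\leq v$.
\end{lemma}
\bp
For (a), apply the weighted arithmetic-geometric mean inequality to each monomial. Part (b) is the tangent inequality for the convex functions $u\mapsto\log T_i(e^u)$. For (c), suppose that $\lambda=\max_iy_i/v_i>1$. Since $b>0$, we get $y\leq T(y)\leq T(\lambda v)<\lambda T(v)\leq\lambda v$, which contradicts the choice of $\lambda$.
\ep

\begin{theorem}
\label{below}
Suppose that $0<y\leq T(y)$ and $y^*\leq e^Ly$. Define $y^+$ by
\begin{equation}
\label{logstep}
\log y^+=\log y+(I-P(y))^{-1}(\log T(y)-\log y).
\end{equation}
Then $y^+\leq T(y^+)$ and $0\leq\log y^*-\log y^+\leq L-1+e^{-L}$.
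\end{theorem}
\bp
Write $P=P(y)$. Lemma \ref{basic}(b) gives $y^+\leq T(y^+)$, so $y^+\leq y^*$. Put
$$
g=\log y^*-\log y,\qquad g^+=\log y^*-\log y^+,\qquad r=\log y^*-\log T(y).
$$
Then $r\leq g\leq L$ and $(I-P)g^+=r-Pg$. Lemma \ref{basic}(a) with $v=y^*$ gives $e^r-\one\leq P(e^g-\one)$. The function $\chi(t)=t-e^{-L}(e^t-1)$ is increasing for $t\leq L$. Therefore
$$
(I-P)\chi(g)\geq\chi(r)-Pg+e^{-L}P(e^g-\one)\geq r-Pg=(I-P)g^+.
$$
It follows that $g^+\leq\chi(g)\leq\chi(L)=L-1+e^{-L}$.
\ep

\begin{theorem}
\label{above}
Suppose that $y>0$, $y\geq T(y)$ and $y\leq e^Ly^*$. Then
\begin{equation}
\label{linstep}
y^+=(I-f'(y))^{-1}b
\end{equation}
is well defined, $y^+\geq T(y^+)$, and $0\leq\log y^+-\log y^*\leq L-\log(1+L)$.
\end{theorem}
\bp
Since $f'(y)y\leq y-b<y$, the matrix $I-f'(y)$ has a nonnegative inverse, and $y^+\geq b$. Lemma \ref{basic}(a) gives $y^+\geq T(y^+)$, so $y^+\geq y^*$.

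Put $g=\log y-\log y^*$ and $r=P(y)g$. The entries of both lie in $[0,L]$. The function $\psi(t)=e^t(1-t/(1+L))$ is increasing on this interval. Define
$$
v_i=y_i\left(1-\frac{g_i}{1+L}\right)=y_i^*\psi(g_i).
$$
Then
$$
(f'(y)v+b)_i=T_i(y)\left(1-\frac{r_i}{1+L}\right).
$$
If $r_i\geq g_i$, this is at most $v_i$ because $T_i(y)\leq y_i$. If $r_i<g_i$, we use $T_i(y)\leq y_i^*e^{r_i}$, which follows from Lemma \ref{basic}(b), and obtain the bound $y_i^*\psi(r_i)\leq v_i$. Thus $(I-f'(y))v\geq b$. Hence $y^+\leq v\leq\psi(L)y^*$, and $\psi(L)=e^L/(1+L)$.
\ep

\begin{framed}
\begin{algorithm}
\label{alg}
Newton iterations for (\ref{sys}), with one evaluation per step.

\medskip
\noindent{\bf General case.} Start from $y=b$ and repeat (\ref{logstep}).

\medskip
\noindent{\bf Feasible start.} If a vector $z>0$ with $\cA z^d\geq b$ is known, start from $y=z^{[d]}$ and repeat (\ref{linstep}). On $\cD_\kappa$, take $z^{[d]}=\kappa b$.

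\medskip
\noindent{\bf Output.} Return $x=y^{[1/d]}$.
\end{algorithm}
\end{framed}

\begin{corollary}
\label{upper}
Let $0<\eps\leq1/40$. \\
(a) $\ev(\cM_\kappa,\eps)\leq\log\kappa+\log_2\log(1/\eps)+3$. \\
(b) From a feasible start with $z^{[d]}\leq\kappa b$, and in particular on $\cD_\kappa$, Algorithm \ref{alg} reaches error $\eps$ within $(1+o(1))\log\kappa/\log\log\kappa+\log_2\log(1/\eps)$ steps. The $o(1)$ term depends only on $\kappa$.
\end{corollary}
\bp
In both cases the initial error is at most $\Lambda=\log\kappa$. Both $L-1+e^{-L}$ and $L-\log(1+L)$ are at most $L^2/2$. So once $L\leq1$, a further $j$ steps give $L\leq2^{1-2^j}$, and at most $\log_2\log(1/\eps)+2$ such steps are needed.

In case (a), each step taken at $L>1$ lowers $L$ by more than $1/2$. The terms $e^{-L}$ of these steps therefore sum to less than $e^{-1}/(1-e^{-1/2})<1$. Hence $L\leq1$ after $\lceil\Lambda\rceil$ steps.

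In case (b), each step lowers $L$ by at least $\log\Lambda-2\log\log\Lambda$ while $L\geq\Lambda/\log^2\Lambda$. After that, each step lowers it by at least $\log2$ while $L\geq1$. Hence $L\leq1$ after $(1+o(1))\Lambda/\log\Lambda$ steps.
\ep

\section{A Lower Bound for General M-Tensors}

A term $(W^Tx)^d$ cannot be detected at points orthogonal to $W$. It nevertheless affects the solution if the solution is correlated with $W$. We will use this small effect to create a new pattern in the solution, amplify the pattern by composition, and hide the next term behind it. Each repetition costs the method one evaluation and multiplies our bound on $\kappa$ by a constant.

In this section $\langle u,v\rangle$ denotes the {\it mean} of the products $u_jv_j$. Fix $k\geq1$ and put
$$
N=4k+2,\qquad h=4^{-d},\qquad \phi(t)=(1+ht)^{1/d}.
$$

\begin{lemma}
\label{adm}
There are $\beta,\gamma\in(0,1)$, depending only on $d$, with the following property. For any $2k$ vectors in $\bR^N$, there is $w\in[-1,1]^N$ orthogonal to all of them such that
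\begin{equation}
\label{admis}
\langle\one,w\rangle=0,\qquad\langle\one,\phi(w)\rangle=\beta,\qquad\langle w,\phi(w)\rangle\geq\gamma,\qquad\langle w,w\rangle\geq\gamma.
\end{equation}
\end{lemma}
\bp
There is $c\in(0,1)$ such that, for $|t|\leq1$,
$$
ct^2\leq1+ht/d-\phi(t)\leq t^2,\qquad t(\phi(t)-1)\geq ct^2.
$$
Intersect $[-1,1]^N$ with the orthogonal complement of $\one$ and the given vectors, and let $v$ be a vertex of this polytope. There are at most $N/2$ linear equations, so at least $N/2$ entries of $v$ are $\pm1$. Hence $\langle\one,\phi(v)\rangle\leq\beta:=1-c/2$. By continuity, $\langle\one,\phi(w)\rangle=\beta$ for some $w=\lambda v$ with $0<\lambda\leq1$. Then $\langle w,w\rangle\geq c/2$ and $\langle w,\phi(w)\rangle\geq\gamma:=c^2/2$.
\ep

The numbers $C\arctan(\gamma/(\beta\sqrt C))$, for $C=1,2,\ldots$, start below $\pi/2$, have increments below $\pi/2$, and tend to infinity. Fix $C$ for which this number lies in $[\pi/6,2\pi/3]$. Then $C$ depends only on $d$, and
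$$
\nu:=\frac12\Im\left(1+\frac{\ii\gamma}{\beta\sqrt C}\right)^C\geq\frac14 .
$$

We now define networks of variables, called {\it splitters}. A splitter has one input variable $p$, output variables $o_1,\ldots,o_N$, and its own vector $w\in[-1,1]^N$ satisfying (\ref{admis}). Each variable $i$ other than the input is assigned a form $q_i$ of degree $d$ in earlier variables.

A splitter of level 0 has no other variables, and $q_{o_j}(x)=(1+hw_j)x_p^d$.

A splitter of level $r\geq1$ contains a tree of $C$ generations of splitters of level $r-1$. The first generation is one splitter with input $p$. Each output in one generation is the input of a splitter in the next. The $N^C$ outputs of the last generation are the {\it leaves}, and $x_{\rm lf}$ denotes the restriction of $x$ to them. If a splitter in the tree has vector $w'$, attach to its $j$th output the factor
$$
1+\frac{\ii\gamma\,w_j'}{\langle w',\phi(w')\rangle\sqrt C}.
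$$
Multiplying the $C$ factors on the path to each leaf gives a vector $R$ indexed by the leaves. (It is a complex Riesz product, a device from the theory of lacunary series \cite{SZ47}.) Its entries have modulus at most $(1+1/C)^{C/2}<2$, so $W=\frac12\Im R$ has entries in $[-1,1]$. The outputs of the level $r$ splitter are $N$ new variables, with
\begin{equation}
\label{gate}
q_{o_j}(x)=\beta^{-Cd}\left(\langle\one,x_{\rm lf}\rangle^d+h\nu^{-d}w_j\langle W,x_{\rm lf}\rangle^d\right).
\end{equation}
For a splitter in the tree, the {\it leaf sums} of $x$ form the vector in $\bR^N$ whose $j$th entry is the sum of $x$ over the leaves reached through its $j$th output.

\begin{lemma}
\label{split}
(a) All the forms $q_i$ have nonnegative coefficients. \\
(b) If $z>0$ satisfies $z_i^d=q_i(z)$ at all variables of a splitter other than its input, then $z_{o_j}=\phi(w_j)z_p$. \\
(c) Let $x$ be real. If the vector of every splitter in the tree is orthogonal to its leaf sums of $x$, then $\langle W,x_{\rm lf}\rangle=0$.
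\end{lemma}
\bp
Part (a) holds because $|h\nu^{-d}w_j|\leq1$ and $|W|\leq\one$.

Part (b) is clear at level 0. Assume it at level $r-1$. Averaging over one generation at a time, starting with the last, gives
$$
\langle\one,z_{\rm lf}\rangle=\beta^Cz_p,\qquad\langle R,z_{\rm lf}\rangle=(\beta+\ii\gamma/\sqrt C)^Cz_p.
$$
Thus $\langle W,z_{\rm lf}\rangle=\nu\beta^Cz_p$, and (\ref{gate}) gives $z_{o_j}^d=(1+hw_j)z_p^d$.

For (c), write the factors on a path as $1+a_1,\ldots,1+a_C$ and use
$$
\prod_{t=1}^C(1+a_t)-1=\sum_{t=1}^Ca_t\prod_{l<t}(1+a_l).
$$
The last product is the same for all paths through a given splitter of generation $t$. So $\langle R-\one,x_{\rm lf}\rangle$ is a linear combination of the inner products assumed to vanish. Now take imaginary parts.
\ep

\begin{theorem}
\label{lowM}
For each $m\geq3$ there are $c_m,\eps_m>0$ such that the following holds for all large $\kappa$. A deterministic method that reaches error $\eps_m$ on every system in $\cM_\kappa$ with a symmetric tensor needs at least $c_m\log\kappa$ evaluations. This remains true if an evaluation returns all derivatives of $\cA x^d$ of order at most $m-2$. For fixed $m$, systems of dimension $\kappa^{O(\log\log\kappa)}$ suffice.
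\end{theorem}
\bp
Put $\eps_m=h\gamma/7$, and consider a method that makes $k$ evaluations. Implied constants depend only on $m$.

\medskip
\noindent{\it The systems.} Take one splitter of level $k$, call its input variable 0, and set $q_0=0$. There are $N^{O(k)}$ variables. Each variable $i$ has a depth $t_i\leq D:=(C+1)^k$, such that $t_0=0$ and $q_i$ involves only variables of depth $t_i-1$. Define $z>0$ by $z_0=1$ and $z_i^d=q_i(z)$ for $i\neq0$. Lemma \ref{split}(b) and induction on the level give
$$
\Gamma^{-1}\leq z_i^d\leq\Gamma,\qquad\Gamma=2^{Ck+1}.
$$
Let $M=2\Gamma(D+1)/\eps_m$. Put $b_0=M$ and $b_i=1$ for $i\neq0$. For $\delta>0$, consider
\begin{equation}
\label{pert}
x_i^d=q_i(x)+\delta\sum_jx_j\partial_iq_j(x)+b_i.
\end{equation}

Write (\ref{pert}) as $y=T(y)$. Clearly $Mz^{[d]}\leq T(Mz^{[d]})$. The vector $v$ with entries $v_i=(M+2\Gamma(t_i+1))z_i^d$ satisfies $v_i\geq q_i(v^{[1/d]})+b_i+1$. The entries of $v$ and the coefficients of the $q_i$ are bounded independently of the vectors $w$. We can therefore fix $\delta$ in advance so that $v\geq T(v)$ for every choice of these vectors. Then (\ref{pert}) has a nonsingular M-tensor, and Lemma \ref{basic}(c) gives
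\begin{equation}
\label{near}
Mz^{[d]}\leq y^*\leq v\leq(1+\eps_m)Mz^{[d]}.
\end{equation}
In particular, the condition number is at most $2M\Gamma=e^{O(k)}$.

To make the tensor symmetric, put
$$
F(x)=\sum_i\delta^{t_i}x_iq_i(x),\qquad\tilde x_i=\delta^{t_i/m}x_i,\qquad\tilde b_i=\delta^{t_id/m}b_i.
$$
Multiplying (\ref{pert}) by $\delta^{t_id/m}$ turns it into $\tilde x^{[d]}=\nabla_{\tilde x}F+\tilde b$. Here $\nabla_{\tilde x}F=\cB\tilde x^d$ for a symmetric nonnegative tensor $\cB$. This is the system given to the method. The scaling is fixed in advance and changes neither errors nor the condition number, so we continue to use the coordinates $x$.

\medskip
\noindent{\it The answers.} At a requested point $\xi$, we reveal the entire polynomial $\partial_\xi F=\sum_i\xi_i\partial_iF$. By Euler's identity, it determines all derivatives of $\nabla F$ at $\xi$ of order at most $m-2$.

The outputs of a splitter have equal depth. So for a splitter of level at least 1, the second terms in (\ref{gate}) contribute to $F$ a multiple of
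\begin{equation}
\label{hidden}
\Big(\sum_jw_jx_{o_j}\Big)\langle W,x_{\rm lf}\rangle^d.
\end{equation}
The first terms in (\ref{gate}) do not depend on any of the vectors $w$.

When the $r$th point is requested, $1\leq r\leq k$, choose the vectors of all splitters of level $r-1$. By Lemma \ref{adm}, each can be made orthogonal to the restrictions of the first $r$ points to the outputs of its splitter, and also to the leaf sums of these points. All terms of $F$ from levels below $r$ are now fixed. Answer as though the terms (\ref{hidden}) of level $r$ and higher were absent.

When the method returns $\hat x$, let $\hat y$ be the restriction of $\hat x^{[d]}$ to the outputs of the level $k$ splitter. Choose the vector $w$ of this splitter orthogonal to $\hat y$ and to the restrictions of all $k$ points to its outputs.

All answers are correct for the resulting tensor. Indeed, if (\ref{hidden}) has level at least $r$, then both of its linear factors vanish at the $r$th point $\xi$. The first does so by the choice of $w$, and the second by Lemma \ref{split}(c). Thus $\partial_\xi$ annihilates that term.

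\medskip
\noindent{\it The error.} Suppose that $\err(\hat x)\leq\eps_m$. By (\ref{near}) and Lemma \ref{split}(b),
$$
|\hat y_j/M-(1+hw_j)|\leq2(e^{2\eps_m}-1)\leq6\eps_m.
$$
Then $0=\langle w,\hat y\rangle/M\geq h\gamma-6\eps_m>0$, a contradiction. So $k$ evaluations fail on a system of condition number $e^{O(k)}$. Taking $k=\lfloor c_m\log\kappa\rfloor$ with $c_m$ small proves the theorem.
\ep

One consequence is that finding a feasible start of moderate size is asymptotically more expensive than solving the system from it.

\begin{corollary}
Fix $m\geq3$ and $a\geq1$. Suppose that a deterministic method finds, for every system in $\cM_\kappa$, a vector $z>0$ with $\cA z^d\geq b$ and $z^{[d]}\leq\kappa^ab$. Then it needs at least $(c_m-o(1))\log\kappa$ evaluations as $\kappa\to\infty$.
\end{corollary}
\bp
By Corollary \ref{upper}(b), a further $o(\log\kappa)$ evaluations reach error $\eps_m$. Apply Theorem \ref{lowM}.
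\ep

\section{A Sharp Bound for Diagonally Dominant Systems}

The construction for $\cD_\kappa$ uses rows that compute either an arithmetic mean or a geometric mean. We arrange that the method cannot tell which. Let $\kappa$ be large and put
$$
\Lambda=\log\kappa,\qquad c=1-\frac1\kappa,\qquad\eta=\frac1{d\kappa},\qquad\theta=\frac{\lfloor d/2\rfloor}{d}\in\left[\frac13,\frac12\right].
$$
In this section $N$ is a multiple of $d$.

\begin{lemma}
\label{balance}
Let $G$ subspaces of $\bR^N$ be given, each containing $\one$ and of dimension at most $r$. Suppose that $G(N+1)^{r+1}<e^{2\eta^2N/9}$. Then there is a set $S\subset\{1,\ldots,N\}$ of size $\theta N$ such that, for each given subspace $X$, some $\omega\in[0,1]^N$ satisfies
\begin{equation}
\label{omega}
\omega-\theta\one\perp X,\qquad\sum_{j\in S}\omega_j=(1-\eta+\eta\theta)\,\theta N.
\end{equation}
\end{lemma}
\bp
Put each $j$ in $S$ independently with probability $\theta$, and let $w$ be the indicator vector of $S$. Fix $X$. By linear programming duality, the minimum of $\|\omega-w\|_1$ over $\omega\in[0,1]^N$ with $\omega-\theta\one\perp X$ equals
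\begin{equation}
\label{dual}
\max_{v\in X}\ \sum_j\ \min_{0\leq t\leq1}\left(|t-w_j|+v_j(t-\theta)\right).
\end{equation}
Take $t=w_j$ if $|v_j|\leq1$, take $t=0$ if $v_j>1$, and take $t=1$ if $v_j<-1$. This shows that the $j$th term is at most
$$
(w_j-\theta)\cdot\frac12\int_{-1}^1\sign(v_j-s)\,ds.
$$
Since $v-s\one\in X$, the quantity (\ref{dual}) is at most the maximum of $\sum_j(w_j-\theta)\sigma_j$ over the sign vectors $\sigma\in\{\pm1\}^N$ of points of $X$. There are at most $(N+1)^r$ of these, because they correspond to regions cut out of $X$ by $N$ hyperplanes. By Hoeffding's inequality, (\ref{dual}) exceeds $\eta N/3$ with probability at most $(N+1)^re^{-2\eta^2N/9}$.

The most likely value of $|S|$ is $\theta N$, so this value has probability at least $1/(N+1)$. Hence there is a set $S$ of size $\theta N$ for which (\ref{dual}) is at most $\eta N/3$ for every given $X$. A minimizer $\omega$ has the same sum as $w$, and so
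$$
\sum_{j\in S}\omega_j=\theta N-\tfrac12\|\omega-w\|_1\geq\theta N-\eta N/6\geq(1-\eta+\eta\theta)\theta N.
$$
Move $\omega$ toward $\theta\one$ until equality holds.
\ep

Given $\omega$ as in (\ref{omega}) and $x\in\bR^N$ with mean $\bar x$, define the weighted means
$$
u=\frac{\omega^Tx}{\theta N},\qquad v=\frac{(\one-\omega)^Tx}{(1-\theta)N}.
$$
They satisfy $\theta u+(1-\theta)v=\bar x$. Define two forms of degree $d$ in $x$:
$$
G_+=\theta u^d+(1-\theta)v^d,\qquad G_-=u^{\theta d}v^{(1-\theta)d}.
$$
The coefficients of each are nonnegative and sum to 1.

\begin{lemma}
\label{means}
(a) At every $x\in X$, the forms $G_+$, $G_-$ and $\bar x^d$ have the same value and the same gradient. \\
(b) Let $x>0$, with $x_j^d=A$ for $j\in S$ and $x_j^d=B$ for $j\notin S$, where $1\leq B\leq A\leq\kappa$. Then $B\leq G_-\leq G_+\leq A$, and
$$
G_+\geq c\theta A,\qquad G_-\leq A^\theta(2B)^{1-\theta},\qquad G_+-G_-\geq\frac{c^2(A-B)^2}{9A}.
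$$
\end{lemma}
\bp
For $x\in X$ we have $u=v=\bar x$. Both gradients then equal $d\bar x^{d-1}(\theta\nabla u+(1-\theta)\nabla v)=\nabla(\bar x^d)$, which proves (a).

In (b), the equations (\ref{omega}) give
$$
u=(1-\eta)A^{1/d}+\eta\bar x,\qquad v=(1-\eta)B^{1/d}+\eta\bar x.
$$
Put $U=u^d$ and $V=v^d$, so that $B\leq V\leq U\leq A$. From $(1-\eta)^d\geq c$ and the convexity of $t^d$, we get
$$
U\geq cA,\qquad V\leq(1-\eta)B+\eta A\leq2B,\qquad U-V\geq c(A-B).
$$
The first two bounds follow. As a function of $V$, the difference $\theta U+(1-\theta)V-U^\theta V^{1-\theta}$ has a double zero at $U$. Its second derivative on $(0,U]$ is at least $\theta(1-\theta)/U\geq2/(9A)$. This gives the third bound.
\ep

\begin{theorem}
\label{lowD}
Formula (\ref{resD}) holds as $\kappa\to\infty$, uniformly in $m\geq3$ and $0<\eps\leq1/40$. The lower bound already holds for systems with $b=\one$.
\end{theorem}
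\bp
The upper bound is Corollary \ref{upper}(b). For the lower bound, let $q$ be the least integer with $\theta^q\Lambda\leq1$. Then $q\leq\log_2\Lambda+1$ and $\theta^q\geq1/(3\Lambda)$. Put
$$
\Delta=\log\big(12e\Lambda(\log_2\Lambda+2)\big),\qquad k_1=\left\lfloor\frac\Lambda\Delta\right\rfloor-1,\qquad k_2=\left\lfloor\log_2\frac{\log(1/\eps)}{\log40}\right\rfloor.
$$
Since $\Delta=(1+o(1))\log\Lambda$, it suffices to defeat a method with $k=k_1+k_2$ evaluations.

\medskip
\noindent{\it The systems.} Let $q_\ell=q$ for $\ell\leq k_1$, and $q_\ell=1$ for $k_1<\ell\leq k$. Take disjoint sets of variables $Y_1,\ldots,Y_{k+1}$, where $Y_\ell$ is indexed by $\{1,\ldots,N\}^{q_\ell}$ for $\ell\leq k$, and $Y_{k+1}$ has one element. Each variable in $Y_{\ell+1}$ is the root of a complete $N$-ary tree of depth $q_\ell$. These trees share the leaves $Y_\ell$, each leaf being identified with its address, and are otherwise disjoint. Their non-leaf nodes are variables, called the {\it gates of stage $\ell$}. A stage has at most $N^{2q}$ gates. Choose $N$ so large that Lemma \ref{balance} applies with $G=N^{2q}$ and $r=k+1$.

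Stage $\ell$ will receive a set $S_\ell$, and each of its gates a vector $\omega$, from Lemma \ref{balance}. A variable in $Y_\ell$ is {\it marked} if all entries of its address lie in $S_\ell$. The variable in $Y_{k+1}$ may be marked or not, which gives two tensors. The rows of $\cB$ are as follows.
\begin{itemize}
\item For $i\in Y_1$, $(\cB x^d)_i$ is $cx_i^d$ if $i$ is marked, and 0 otherwise.
\item For a gate $i$, $(\cB x^d)_i$ is $cG_+$ if the root of its tree is marked, and $cG_-$ otherwise. The form is applied to the $N$ children of $i$.
\end{itemize}
All row sums are at most $c$. With $b=\one$, both systems lie in $\cD_\kappa$.

\medskip
\noindent{\it The answers.} When the $\ell$th point is requested, associate with each gate of stage $\ell$ the span of $\one$ and the restrictions of the first $\ell$ points to its children. Use Lemma \ref{balance} to choose $S_\ell$ and the vectors $\omega$ of this stage. The rows of $Y_1$ and of the stages before $\ell$ are now fixed, and we answer truthfully for them. For every other gate we answer as though its row were $c\bar x^d$. By Lemma \ref{means}(a), these answers are correct for both final tensors. The method therefore returns the same vector on both.

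\medskip
\noindent{\it The solutions.} Call $y_i^*\in[1,\kappa]$ the value of the variable $i$. Suppose that the marked variables in $Y_\ell$ have value $A$ and the others have value $B\leq A$. This holds for $\ell=1$ with $A=\kappa$ and $B=1$.

In a tree of stage $\ell$, a node at height $t$ has some value $A_t$ if there is a marked leaf below it, and some value $B_t\leq A_t$ otherwise. Here $A_0=A$, $B_0=B$ and
$$
A_{t+1}=cG_\pm+1,\qquad B_{t+1}=cB_t+1,
$$
where $G_\pm$ is as in Lemma \ref{means}(b) for the pair $A_t,B_t$. The formulas for $u$ and $v$ in the proof of that lemma show that these values do not depend on $\omega$. So all marked roots have one value $A'$, and all unmarked roots have one value $B'$.

Let $\ell\leq k_1$. Under a marked root, $A_{t+1}\geq c^2\theta A_t$. Since $c^{2q}\geq1/2$ for large $\kappa$, we get $A'\geq A/(6\Lambda)$. Under an unmarked root,
$$
\frac{A_{t+1}}{2B_{t+1}}\leq\frac{G_-}{2B_t}\leq\left(\frac{A_t}{2B_t}\right)^\theta.
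$$
Thus $B'\leq2\kappa^{\theta^q}B_q\leq2e(q+1)B$, and $A'/B'\geq e^{-\Delta}A/B$. The ratio therefore stays at least $e^\Delta\geq2$ through the first $k_1$ stages.

Now let $\ell>k_1$, and put $\zeta=1-B/A$ and $\zeta'=1-B'/A'$. We have $A'-B'=c(G_+-G_-)$ and $A'\leq A+1\leq2A$. For large $\kappa$, Lemma \ref{means}(b) gives
$$
\zeta'\geq c^3\zeta^2/18\geq\zeta^2/20.
$$
Starting from $\zeta\geq1/2$, we end with $\zeta\geq20\cdot40^{-2^{k_2}}\geq20\eps$. The logarithms of the two possible values of the last variable differ by $-\log(1-\zeta)\geq20\eps$. No vector has error at most $\eps$ for both systems.
\ep

\begin{corollary}
For each $m\geq3$, formula (\ref{resM}) holds for all large $\kappa$ and all $0<\eps\leq\eps_m$, with constants depending only on $m$.
\end{corollary}
\bp
Note that $\eps_m<1/40$. Corollary \ref{upper}(a) gives the upper bound. Since $\cD_\kappa\subset\cM_\kappa$, Theorems \ref{lowM} and \ref{lowD} give the lower bound $\max\{c_m\log\kappa,\log_2\log(1/\eps)\}$.
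\ep

\section{Randomized Methods}

Against a randomized method, the tensor must be fixed before the points are chosen. We take $m=3$ and hide a few entries behind Gaussian noise. Such noise is also used in lower bounds for matrix-vector products \cite{SER18}. Our use of a polynomial code to preserve a gap over many stages is inspired by interactive proofs \cite{GKR15}. Methods are assumed to be measurable.

\begin{lemma}
\label{mask}
Let $N$ be even, let $0<\tau\leq1/5$, and let $X\subset\bR^N$ be a subspace of dimension at most $k$. For all but a fraction $4k/(\tau N)$ of the indices $j$, there is a symmetric matrix $E$ with zero diagonal such that $\|E\|_F^2\leq3\tau$ and $Ex=e_je_j^Tx$ for all $x\in X$.
\end{lemma}
\bp
Choose $j$ uniformly, and then choose uniformly two sets $S,S'$ of size $N/2$ with $S\cap S'=\{j\}$. Let $\Pi$ be the orthogonal projection of $\bR^S$ onto the restriction of $X$ to $S$. Given $S$, the index $j$ is uniform in $S$, and the trace of $\Pi$ is at most $k$. So $\Pi_{jj}>\tau$ has probability at most $2k/(\tau N)$.

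If $\Pi_{jj}\leq\tau$, extend $u=(e_j-\Pi e_j)/(1-\Pi_{jj})$ by zero outside $S$. Then $u\perp X$, $u_j=1$ and $\|u\|_2^2\leq(1-\tau)^{-1}$. Construct $u'$ from $S'$ in the same way. When both constructions succeed, let $E$ be the symmetric part of $e_je_j^T-uu'^T$. It has zero diagonal, it agrees with $e_je_j^T$ on $X$, and $\|E\|_F^2\leq(1-\tau)^{-2}-1\leq3\tau$.
\ep

\begin{lemma}
\label{gauss}
Let $Z$ be a standard Gaussian vector and let $\xi\in\{0,1\}$. A procedure observes a fixed number of values $a_i^TZ+c_i\xi$, choosing each $(a_i,c_i)$ from the earlier observations. Suppose that, when $\xi=0$, with probability at least $1-p$ there is a vector $v$ with $\|v\|_2\leq\delta$ and $a_i^Tv=c_i$ for all $i$. Then the laws of the observations for $\xi=0$ and $\xi=1$ differ by at most $p+\delta/2$ in total variation.
\end{lemma}
\bp
Stop the procedure just before an observation that would leave no such $v$. In the stopped procedure, an observation whose $a_i$ is a linear combination of earlier ones is the same combination of the earlier observations, and can be omitted. By the Gram--Schmidt process, we may then assume that the $a_i$ are orthonormal. Hence $\sum_ic_i^2\leq\delta^2$.

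Given the past, the $i$th observation is normal with mean $c_i\xi$ and variance 1. The relative entropy of the two stopped laws is thus at most $\delta^2/2$. By Pinsker's inequality they can be coupled to agree with probability at least $1-\delta/2$. With probability at least $1-p-\delta/2$, they agree and no stop occurs.
\ep

\begin{theorem}
\label{lowR}
Let $m=3$. There is an absolute constant $c_0>0$ such that the following holds for all large $\kappa$. If a randomized method makes at most $k$ evaluations and reaches error at most 1 with probability at least $1/2$ on every system in $\cD_\kappa$, then
$$
k\geq c_0\frac{\log\kappa}{(\log\log\kappa)^2}.
$$
Systems with $b=\one$ and dimension $\exp(O((\log\log\kappa)^2))$ suffice.
\end{theorem}
\bp
Let $\Lambda=\log\kappa$, and let $Q$ be a power of 2 with $\Lambda^2\leq Q<2\Lambda^2$. Put
$$
q=\lceil\log_2\Lambda\rceil+1,\qquad N=Q^{10},\qquad k=\left\lfloor\frac{\Lambda}{\log(4QN^{2q})}\right\rfloor-1.
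$$
This $k$ has order $\Lambda/\log^2\Lambda$. We show that $k$ evaluations do not suffice.

\medskip
\noindent{\it The systems.} Identify $\{1,\ldots,N\}^q$ with the polynomials over $\bF_Q$ of degree less than $10q$. Choose such polynomials $\pi_1,\ldots,\pi_{k+1}$ independently and uniformly. Take disjoint sets of variables $Y_1,\ldots,Y_{k+1}$, each indexed by $\bF_Q^2$. Mark $(t,a)\in Y_\ell$ if $a=\pi_\ell(t)$. For $i\in Y_1$, the row $(\cB x^2)_i$ is $(1-1/\kappa)x_i^2$ if $i$ is marked, and 0 otherwise.

Stage $\ell$, for $1\leq\ell\leq k$, has two parts. First, each polynomial $\pi$ has a variable, which is the root of a complete binary tree with the $Q$ leaves $(t,\pi(t))\in Y_\ell$. A node of this tree with children $j,j'$ has the row $\frac34x_jx_{j'}$.

Second, each variable in $Y_{\ell+1}$ is the root of a complete $N$-ary tree of depth $q$, whose leaves are the variables of the polynomials. Each non-leaf node of such a tree, called a gate, has the row
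$$
N^{-2}\sum_{j<j'}(1+Z_{jj'}/Q)\,x_jx_{j'}.
$$
The sum runs over pairs of its children, and each gate has its own independent standard Gaussians $Z_{jj'}$. In each tree with a marked root, we add a {\it planted term} $N^{-2}x_j^2$ to every gate on the path to the leaf $\pi_\ell$, where $j$ is the next node on that path.

The dimension is at most $3kQ^2N^q=\exp(O(\log^2\Lambda))$. With probability $1-o(1)$, all the Gaussians have absolute value at most $Q/2$. In that event all rows outside $Y_1$ are nonnegative with sum at most $3/4$, and the system with $b=\one$ lies in $\cD_\kappa$.

\medskip
\noindent{\it The solutions.} Assume this event. All values $y_i^*$ are at most $\kappa$. Suppose that the marked variables in $Y_\ell$ have values at least $A$, and the others have values at most $B$, where $B\geq4$. For $\ell=1$ we can take $A=\kappa$ and $B=4$. We use repeatedly that $\frac34t+1\leq t$ for $t\geq4$.

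The variable of $\pi_\ell$ has value at least $(3/4)^{\log_2Q}A\geq A/Q$. Because of the planted terms, the marked variables in $Y_{\ell+1}$ have values at least $A/(QN^{2q})$.

Any other polynomial agrees with $\pi_\ell$ at fewer than $10q$ points, so its variable has value at most $B\kappa^{10q/Q}\leq2B$. Every gate off the path to $\pi_\ell$ then has value at most $2B$. Consider a gate on that path in a tree with an unmarked root. If its child on the path has value at most $H$, where $H\geq2B$, then the gate has value at most $\sqrt{2BH}$. So the root has value at most $2B\kappa^{2^{-q}}\leq4B$.

Each stage therefore divides $A/B$ by at most $4QN^{2q}$. After $k$ stages the ratio is at least $QN^{2q}>e^2$. If a vector has error at most 1, its $Q$ largest entries in $Y_{k+1}$ are the marked ones, and it determines $\pi_{k+1}$.

\medskip
\noindent{\it The answers.} We now let the Gaussians be unrestricted, extending the method arbitrarily to answers that cannot occur in $\cD_\kappa$. It suffices to show that the method finds $\pi_{k+1}$ with probability $o(1)$. For this we may fix its random choices.

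Let $\cB_\ell$ be the tensor in which only stages $1,\ldots,\ell$ have planted terms. It does not depend on $\pi_{\ell+2},\ldots,\pi_{k+1}$, and $\cB_k=\cB$. Consider the joint law of $\pi_1,\ldots,\pi_{k+1}$ and the first $\ell$ answers. Let $\rho_\ell$ be the total variation distance between this law under $\cB_\ell$ and under $\cB_{\ell-1}$. Set $\rho_0=0$.

Put $\tau=Q^{-6}$. Call stage $\ell$ {\it hidden} if, in each of its $Q^2$ trees, the conclusion of Lemma \ref{mask} holds at every gate on the path to $\pi_\ell$. Here $j$ is the child on the path, and $X$ is spanned by the restrictions of the first $\ell$ points to the children of the gate. This event is determined by $\pi_\ell$ and the first $\ell-1$ answers.

Under $\cB_{\ell-2}$, or under $\cB_0$ when $\ell=1$, the first $\ell$ points are independent of $\pi_\ell$. By Lemma \ref{mask}, stage $\ell$ then fails to be hidden with probability at most
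$$
p=Q^2q\cdot\frac{4k}{\tau N}=\frac{4kq}{Q^2}.
$$
Under $\cB_{\ell-1}$, this probability is consequently at most $p+\rho_{\ell-1}$.

Condition on all the polynomials. The answers are then affine functions of the Gaussians and of a number $\xi\in\{0,1\}$ that multiplies the planted terms of stage $\ell$. Suppose that this stage is hidden. At the first $\ell$ points, each planted term has the same value and gradient as the shift of the Gaussians of its gate by $2QE_{jj'}$. There are $Qq$ planted terms, so the whole shift has squared norm at most
$$
\delta^2=Qq\cdot6Q^2\tau=6q/Q^3.
$$
Applying Lemma \ref{gauss} and averaging over the polynomials gives $\rho_\ell\leq\rho_{\ell-1}+p+\delta/2$. Since $k\leq\Lambda\leq\sqrt Q$, we obtain $\rho_k\leq k(p+\delta/2)=o(1)$.

Under $\cB_{k-1}$ the answers are independent of $\pi_{k+1}$. So under $\cB$ the method finds $\pi_{k+1}$ with probability at most $N^{-q}+\rho_k=o(1)$.
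\ep

\section{Numerical Values and Remarks}

The test tensors in \cite{Han17} take $s$ to be $1.01$ times the largest row sum of $\cB$. If we divide such a tensor by $s$ and take $b=\one$, the system lies in $\cD_{101}$. Table 1 lists the error bounds that Theorem \ref{above} gives for this class, starting from $L=\log101$. These are rounded-up values of the recursion $L\mapsto L-\log(1+L)$, not measurements. In exact arithmetic, eight evaluations give an error below $10^{-18}$ for every order and dimension.

\begin{table}[htbp]
\begin{center}
\small
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
evaluations & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 \\ \hline
error & 2.9 & 1.6 & 0.61 & 0.14 & $0.008$ & $4\times10^{-5}$ & $5\times10^{-10}$ & $2\times10^{-19}$ \\ \hline
\end{tabular}
\caption{Guaranteed errors on $\cD_{101}$}
\end{center}
\end{table}

Step counts that do not grow with the size of the tensor, as observed in \cite{Han17}, are thus achievable whenever $\kappa$ is bounded. Theorem \ref{lowM} shows that no choice of homotopy, predictor or step size in our model can remove the dependence on $\kappa$.

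The lower bounds count evaluations. They do not apply to methods that read individual entries of the tensor, such as splitting methods. They also require the dimension to grow with $\kappa$. This is unavoidable, since for $m=3$ the Jacobians at $n$ linearly independent points determine the system.

We have not determined the leading constant in (\ref{resM}), or whether symmetry helps on $\cD_\kappa$. For randomized methods with $m=3$ and fixed $\eps$, our bounds leave a gap of a factor $\log\log\kappa$ on $\cD_\kappa$, and its square on $\cM_\kappa$.

\end{document}
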